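\documentclass{article}

\usepackage[left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem*{assR}{Assumption (R)}
\theoremstyle{remark}
\newtheorem{rmk}[thr]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thr]{Definition}
\newtheorem{exe}[thr]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\,\textup{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Reverse inequalities for repulsive transport of regular densities:
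the sharp order on the line and an $N^{2/3}$ bound in space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Pascale and Pinheiro bounded the supremal cost $\C_\infty$ of a repulsive
transport problem with $N$ equal marginals in terms of the integral cost $\C$.
For the Coulomb interaction their constant is at least of order $N^3$. We study
how far it can be lowered for a fixed regular density and large $N$. For the
interaction $|x-y|^{-s}$, $s\ge1$, and a positive $C^2$ density on a compact
interval, we prove that $\C_\infty/\C-1=O(N^{-2})$. We prove a matching lower
bound when the density takes different values at the two endpoints. For the
Coulomb interaction in $\R^3$ we prove that $\C_\infty-\C=O(N^{2/3})$ if the
density is bounded, compactly supported, lower Ahlfors regular, and smooth and
positive on some ball. This is much less than the energy of a single particle,
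and it is false for general measures.
\end{abstract}

\section{Presentation of the problem and of the results}

Let $\rho\in\P(\R^d)$, let $N\ge2$, and let $\Pi(\rho)$ be the set of
probability measures on $(\R^d)^N$ whose $N$ marginals all equal $\rho$. A
decreasing function $h$ defines the repulsive cost
\[
c(x_1,\dots,x_N)=\sum_{i<j}h(|x_i-x_j|).
\]
The Coulomb cost corresponds to $h(t)=1/t$.

\begin{df}
The integral and the supremal cost of $\lambda\in\Pi(\rho)$ are
\[
\C(\lambda)=\int c\d\lambda,\qquad \C_\infty(\lambda)=\lambda\text{-}\esssup c .
\]
Their infima over $\Pi(\rho)$ are denoted by $\C(\rho)$ and $\C_\infty(\rho)$.
The dependence on $N$ is understood.
\end{df}

One always has $\C(\rho)\le\C_\infty(\rho)$. Inequalities in the opposite
direction were obtained by De Pascale and Pinheiro \cite{DP} on every Polish
space. Put $\kappa_\rho(t)=\sup_x\rho(\overline B(x,t))$. For the Coulomb cost,
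and if all atoms of $\rho$ have mass less than $1/N$, their main theorem reads
\begin{equation}\label{eq:DP}
\C(\rho)\ \ge\ \C_\infty(\rho)\,
\frac{N\kappa_\rho\big(N(N-1)/\C_\infty(\rho)\big)-1}{2N^2(N-1)^2}.
\end{equation}
Since $\kappa_\rho\le1$, the bound on $\C_\infty(\rho)/\C(\rho)$ given by
\eqref{eq:DP} is never smaller than $2N^2(N-1)$. We ask for the true size of
this ratio when $\rho$ is fixed and $N$ is large.

There is an elementary obstruction. The number of particles in a region is an
integer, its mean need not be, and the extra particle has to be paid for.

\begin{exe}\label{ex:spheres}
Let $h(t)=1/t$, and let $\rho\in\P(\R^3)$ be the average of the uniform
probabilities on two concentric spheres of radii $1$ and $8$. Then
\[
\C_\infty(\rho)-\C(\rho)\ge (N-1)/16\qquad\text{for every odd }N=2n+1 .
\]
Indeed, let $E_k$ be the least cost with $k$ points on the inner sphere and
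$N-k$ on the outer one. In a minimizer for $E_{k+1}$, move an inner point to a
uniformly chosen point of the outer sphere. By Newton's theorem,
$E_{k+1}-E_k\ge k/2-(N-1)/8$, which is at least $(N-1)/8$ for $k\ge n$. Every
plan puts at least $n+1$ points on the inner sphere with positive probability,
so $\C_\infty(\rho)\ge E_{n+1}$. Rotating two minimizers at random gives
$\C(\rho)\le(E_n+E_{n+1})/2$.
\end{exe}

In this example the gap is comparable to the energy of one particle,
$\C(\rho)/N$, or larger. One could therefore expect $1+O(1/N)$ to be the best
possible constant. We show that regular densities do much better, and on the
line we find where the improvement stops.

\begin{itemize}
\item For $h(t)=t^{-s}$, $s\ge1$, and a positive $C^2$ density on a compact
interval, the ratio is $1+O(N^{-2})$. The order $N^{-2}$ is exact if the density
takes different values at the endpoints (Theorem~\ref{thr:line}).
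\item For the Coulomb cost in $\R^3$, and densities satisfying Assumption (R)
below, the ratio is $1+O(N^{-4/3})$ (Theorem~\ref{thr:space}). The uniform
measure on a bounded Lipschitz domain is an example.
\end{itemize}

\subsection{Earlier work}

For attractive costs, reverse inequalities go back to Bouchitt\'e, Jimenez and
Rajesh \cite{BJR}, who treated densities bounded from below on Lipschitz domains.
Jylh\"a and Rajala \cite{JR} showed that the relevant quantity is the function
$\inf_{x\in\supp\rho}\rho(B(x,t))$, which also appears in Assumption (R).

For repulsive costs the closest work is \cite{DP}. Besides \eqref{eq:DP}, it
contains constants that are uniform over several classes of measures when $N=2$.
Upper bounds on $\C_\infty(\rho)$ in terms of $\kappa_\rho$ also follow from the
separation estimates of \cite{BCD,CDS}. These estimates do not give a ratio close
to $1$.

Much more is known about the integral cost. On the line it is minimized by the
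cyclic plan of Seidl \cite{Se}, as proved by Colombo, De Pascale and Di Marino
\cite{CDD}. In $\R^3$ its expansion up to $o(N^{4/3})$ is due to Lewin, Lieb and
Seiringer \cite{LLS} and to Cotar and Petrache \cite{CP}. The search for a plan
on which $c$ is almost constant is a nonlinear relative of joint mixability
\cite{WW}. The other ideas that we borrow are credited where they are used.

\section{Main theorems}

\begin{thr}\label{thr:line}
Let $h(t)=t^{-s}$ with $s\ge1$, and let $\rho\in\P([a,b])$ have a positive
density $f\in C^2([a,b])$. There are $C,\theta>0$ and $N_0$, depending only on
$f$ and $s$, such that the following holds for $N\ge N_0$.
\begin{enumerate}
\item[(i)] $\C_\infty(\rho)\le(1+CN^{-2})\,\C(\rho)$.
\item[(ii)] If $f(a)\ne f(b)$, then for every $\lambda\in\Pi(\rho)$
\[
\C(\lambda)\le\Big(1+\frac\theta{N^2}\Big)\C(\rho)
\quad\Longrightarrow\quad
\C_\infty(\lambda)\ge\Big(1+\frac\theta N\Big)\C(\rho).
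\]
In particular $\C_\infty(\rho)\ge(1+\theta N^{-2})\,\C(\rho)$.
\end{enumerate}
\end{thr}

\begin{rmk}
When $f(a)\ne f(b)$, the difference $\C_\infty(\rho)-\C(\rho)$ is thus of exact
order $\log N$ for $s=1$, and $N^{s-1}$ for $s>1$. The theorem also describes a
threshold. The cyclic plan, and every plan whose relative excess of integral cost
is at most $\theta N^{-2}$, has a relative excess of supremal cost of order at
least $1/N$. Once an excess $CN^{-2}$ of integral cost is allowed, the supremal
excess falls to order $N^{-2}$. Some hypothesis on $f$ is needed in (ii), since
$\C_\infty(\rho)=\C(\rho)$ when $f$ is constant.
\end{rmk}

\begin{assR}
The measure $\rho\in\P(\R^3)$ has compact support $\Sigma$ and a bounded density
$f$, which is positive and $C^\infty$ on some open ball. Moreover there is
$\theta_0>0$ such that $\rho(B(x,t))\ge\theta_0t^3$ for $x\in\Sigma$ and
$0<t\le\diam\Sigma$.
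\end{assR}

\begin{thr}\label{thr:space}
Let $h(t)=1/t$ and let $\rho$ satisfy \textup{(R)}. There are $C$ and $N_0$,
depending only on $\rho$, such that for $N\ge N_0$
\[
\C_\infty(\rho)\le\C(\rho)+CN^{2/3}.
\]
\end{thr}

\begin{rmk}
Since $\C(\rho)\ge\binom N2/\diam\Sigma$, the ratio of the two costs is
$1+O(N^{-4/3})$. Under (R), the expansion of \cite{LLS,CP} therefore holds for
$\C_\infty(\rho)$ as well. The two costs even agree beyond the order $N$, which
is that of the energy of one particle. Example~\ref{ex:spheres} shows that this
fails without any regularity.
\end{rmk}

\begin{rmk}
We do not prove a lower bound under (R), and we do not know whether the exponent
$2/3$ is optimal. In both theorems the error is what we pay for displacing the
particles by one interparticle distance along a slowly varying field.
Theorem~\ref{thr:line}(ii) shows that on the line this price has to be paid.
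\end{rmk}

We use probabilistic language. A random configuration $X=(x_1,\dots,x_N)$ is
\emph{admissible} if $\E\sum_i\delta_{x_i}=N\rho$. Relabelling its points at
random produces a plan in $\Pi(\rho)$ with the same law of $c$. Hence $\C(\rho)$
and $\C_\infty(\rho)$ are the infima of $\E\,c(X)$ and $\esssup c(X)$ over
admissible $X$.

From now on $N$ is large. The letter $C$ and the symbol $O(\cdot)$ involve
constants that depend only on $\rho$ and $h$. Any further dependence is shown by
a subscript.

\section{The case of the line}

Let $q\in C^3([0,1])$ be the inverse of the distribution function of $\rho$, so
that $q'=1/(f\circ q)$. We describe configurations by their \emph{phases}
$t=(t_1,\dots,t_N)$:
\[
X(t)=\big(q(z_i/N)\big)_{i=1}^N,\qquad z_i=i-1+t_i\in[0,N].
\]
If every $t_i$ is uniform on $[0,1]$, then $X(t)$ is admissible, whatever the
joint law of the phases. The cyclic plan is given by $S_\tau=X(\tau,\dots,\tau)$
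with $\tau$ uniform on $[0,1]$. Set
\[
\Lambda=\sum_{k=1}^{N-1}(N/k)^s,\qquad p_k=\frac{(N/k)^s}\Lambda .
\]
Then $\sum_kp_k=1$ and $N\Lambda/C\le c(S_\tau)\le CN\Lambda$. Thus $\Lambda$ is
the order of the energy of one particle.

\subsection{Two estimates on the cost}

The first lemma is a quantitative form of the theorem of \cite{CDD} for our
costs. Its starting point is the one-dimensional case of the decomposition of
radial functions in \cite{HS}. Define
\[
\D_k(t)=\frac N{k^2}\sum_{i=1}^{N-k}\min\{(t_{i+k}-t_i)^2,1\},\qquad
\D(t)=\sum_{k=1}^{N-1}p_k\D_k(t).
\]

\begin{lem}\label{lem:stab}
Let $X(t)$ be admissible, with its points in increasing order. Then
\[
\E\,c(X(t))\ge\int_0^1c(S_\tau)\d\tau+\frac\Lambda{CN}\,\E\,\D(t).
\]
In particular $\C(\rho)=\int_0^1c(S_\tau)\d\tau$, and
$N\Lambda/C\le\C(\rho)\le CN\Lambda$.
\end{lem}

\begin{proof}
We may assume that the points are almost surely distinct. For $\xi<\xi'$, let $n$
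be the number of points in $(\xi,\xi')$ and let
$j=\lfloor N\rho((\xi,\xi'))\rfloor$. For $x<x'$ we have
$h(x'-x)=\iint_{\xi<x,\ \xi'>x'}h''(\xi'-\xi)\d\xi\d\xi'$. Therefore
\[
c=\iint_{\xi<\xi'}h''(\xi'-\xi)\binom n2\d\xi\d\xi' .
\]
Write $\binom n2=W+jn-\binom{j+1}2$, where $W=\frac12(n-j)(n-j-1)\ge0$. The mean
of $n$ is the same for all admissible configurations. For $S_\tau$ we have
$n\in\{j,j+1\}$, hence $W=0$, for almost every $\tau$. It follows that
\[
\E\,c(X(t))-\int_0^1c(S_\tau)\d\tau=\E\iint_{\xi<\xi'}h''(\xi'-\xi)\,W\d\xi\d\xi' .
\]
Extend $q$ to an increasing bi-Lipschitz map of $\R$, and substitute
$\xi=q(u/N)$, $\xi'=q(v/N)$. The last double integral is at least
\begin{equation}\label{eq:uv}
\frac{N^s}C\iint_{u<v}\frac{W}{(v-u)^{s+2}}\d u\d v .
\end{equation}
In these variables $j\le\lfloor v-u\rfloor$, with equality if
$(u,v)\subset(0,N)$.

To a pair $(i,i+k)$ we associate a triangle of area $\frac12(t_{i+k}-t_i)^2$:
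\[
\Delta_{ik}=
\begin{cases}
\{u<z_i,\ v>z_{i+k},\ v-u<k\}&\text{if }t_{i+k}<t_i,\\
\{u>z_i,\ v<z_{i+k},\ v-u>k\}&\text{if }t_{i+k}\ge t_i.
\end{cases}
\]
We claim that almost every $(u,v)$ lies in at most $W$ of these triangles. If it
lies in a triangle of the first kind, then both points of the pair are in
$(u,v)$ and $k\ge j+1$. This forces $n\ge j+2$, and there are
$\binom{n-j}2=W$ such pairs. If it lies in a triangle of the second kind, then
the pair encloses $(u,v)$ and $k\le j$. This forces $n\le j-1$, and there are at
most $\binom{j-n+1}2=W$ such pairs. The two cases exclude each other, and the
claim follows.

The part of $\Delta_{ik}$ where $v-u\le k+1$ has area at least
$\frac12\min\{(t_{i+k}-t_i)^2,1\}$. So \eqref{eq:uv} is at least
\[
\frac{N^s}C\sum_{i,k}\frac{\min\{(t_{i+k}-t_i)^2,1\}}{k^{s+2}}
=\frac\Lambda{CN}\,\D(t).\qedhere
\]
\end{proof}

The second lemma computes the cost when the phases vary slowly. Put
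$y_i=(i-\frac12)/N$ and $w=(q')^{-s}=(f\circ q)^s$. For $\varphi:[0,1]\to\mathbb C$
let
\[
\gamma_N(\varphi)=-\frac s{N\Lambda}\sum_{i<j}
\frac{(q'\varphi)(y_j)-(q'\varphi)(y_i)}{(q(y_j)-q(y_i))^{s+1}},
\]
and let $\gamma$ be the signed measure
\[
\gamma=s\,w(0)\,\delta_0-s\,w(1)\,\delta_1+(s+1)\,w'(y)\d y .
\]
Its total mass is $\gamma([0,1])=f(b)^s-f(a)^s$.

\begin{lem}\label{lem:exp}
Let $\varphi:[0,1]\to[-\frac12,\frac12]$ be $A$-Lipschitz, let $N\ge2A$, and let
$t_i=\frac12+\varphi(y_i)$. Then
\[
c(X(t))=\C(\rho)+\Lambda\gamma_N(\varphi)+O_A(\Lambda/N).
\]
Moreover $\gamma_N(\varphi)\to\int\varphi\d\gamma$, uniformly on bounded subsets
of $C^2([0,1])$.
\end{lem}

\begin{proof}
For $r\in[0,1]$ put $x_i(r)=q(y_i+r\varphi(y_i)/N)$. For $i<j$ the distance
$d=x_j-x_i$ satisfies
\[
d\ge\frac{y_j-y_i}C,\qquad |d'|\le C_A\frac{y_j-y_i}N,\qquad
|d''|\le C_A\frac{y_j-y_i}{N^2}.
\]
The second derivative of the cost with respect to $r$ is therefore bounded by
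$C_AN^{-2}\sum_{i<j}(y_j-y_i)^{-s}\le C_A\Lambda/N$. The first derivative at
$r=0$ is $\Lambda\gamma_N(\varphi)$. This proves the expansion with $c(S_{1/2})$
in place of $\C(\rho)$. Taking $\varphi\equiv\tau-\frac12$ and integrating in
$\tau$ gives $\C(\rho)=c(S_{1/2})+O(\Lambda/N)$.

For $\varphi$ bounded in $C^2$, the terms of $\gamma_N(\varphi)$ with $j-i=k$ add
up to
\[
p_k\Big(-s\int_0^1(q'\varphi)'(q')^{-s-1}\d y+O(k/N)\Big).
\]
The main term in the bracket equals
$\int_0^1(w'\varphi-sw\varphi')\d y=\int\varphi\d\gamma$. Finally
$\sum_kp_kk/N\to0$, because $s\ge1$.
\end{proof}

\subsection{The upper bound}

We look for slowly varying random phases, each of them uniform, on which
$\gamma_N$ vanishes. The next lemma is in the spirit of the smooth Hobby--Rice
theorem of Lazarev and Lieb \cite{LL}. We need it uniformly in $N$, and for a
limit measure with atoms.

\begin{lem}\label{lem:phase}
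If $f$ is not constant, then for large $N$ there is $e:[0,1]\to\mathbb C$ with
$|e|=1$, $|e'|\le C$ and $\gamma_N(e)=0$.
\end{lem}

\begin{proof}
We have $s|w(1)-w(0)|<(s+1)\int|w'|$. So each of the two atoms of $|\gamma|$
carries less than half of its total mass. We can then split $[0,1]$ into three
intervals $I_1,I_2,I_3$ whose masses $m_j=|\gamma|(I_j)$ are all less than half
of the total. These masses are the sides of a nondegenerate triangle. Hence
\[
F(\alpha_2,\alpha_3)=m_1+m_2\exp(\mathrm i\alpha_2)+m_3\exp(\mathrm i\alpha_3)
\]
has a zero at which its differential is invertible. Fix a small closed disc
around this zero. By degree theory, every continuous map that is close enough to
$F$, uniformly on the disc, has a zero there.

Let $\chi_1$ be the indicator of the negative set in a Hahn decomposition of
$\gamma$, and let $\chi_2,\chi_3$ be those of $I_2,I_3$. Then
$F(\alpha)=\int e_\alpha\d\gamma$, where
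\[
e_\alpha=\exp\big(\mathrm i(\pi\chi_1+\alpha_2\chi_2+\alpha_3\chi_3)\big).
\]
Replace the $\chi_j$ by fixed smooth real functions sufficiently close to them in
$L^1(|\gamma|)$. By Lemma~\ref{lem:exp}, the map $\alpha\mapsto\gamma_N(e_\alpha)$
is then close to $F$ on the disc for all large $N$. So it has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:line}(i)]
If $f$ is constant, then $c(S_\tau)$ does not depend on $\tau$, and
$\C_\infty(\rho)=\C(\rho)$. Otherwise take $e$ from Lemma~\ref{lem:phase}. Let
$\omega$ be uniform on the unit sphere of $\R^3$, and put
\[
\varphi=\tfrac12(\omega_1\operatorname{Re}e+\omega_2\operatorname{Im}e),\qquad
t_i=\tfrac12+\varphi(y_i).
\]
By Archimedes' theorem, the scalar product of $\omega$ with a unit vector is
uniform on $[-1,1]$. So every $t_i$ is uniform on $[0,1]$, and $X(t)$ is
admissible. For every $\omega$ we have $\gamma_N(\varphi)=0$. Lemmas~\ref{lem:exp}
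and~\ref{lem:stab} give
$c(X(t))\le\C(\rho)+C\Lambda/N\le(1+CN^{-2})\,\C(\rho)$.
\end{proof}

\subsection{The lower bound}

\begin{lem}\label{lem:osc}
For large $N$, if $\D(t)\le\eps<1$, then $|t_i-t_j|\le4\sqrt\eps$ for all $i,j$.
\end{lem}

\begin{proof}
Since $p_1\ge1/(1+\log N)$, we have $\D_1(t)/N\le\eps(1+\log N)/N<1$. So the
truncation in $\D_1$ is inactive. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:near}
|t_i-t_j|\le\sqrt\eps\qquad\text{whenever }|i-j|\le\sqrt N .
\end{equation}
For large $N$ we have $\sum_{k\le\sqrt N}p_k\ge\frac13$, so $\D_k(t)\le3\eps$ for
some $k\le\sqrt N$. By \eqref{eq:near} the truncation in $\D_k$ is inactive too.
Hence $\sum(t_{i+k}-t_i)^2\le3\eps k/N$ when $i$ runs over a suitable residue
class modulo $k$. This sum has at most $N/k$ terms, so the oscillation of $t$ on
that class is at most $\sqrt{3\eps}$. Every index is within distance $k$ of the
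class, and \eqref{eq:near} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:line}(ii)]
After a reflection we may assume that $\gamma_0:=f(b)^s-f(a)^s>0$. Let
$\eps<2^{-10}$ be a constant to be fixed below. Let $X(t)$ be the increasing
rearrangement of a configuration with law $\lambda$. If $\theta$ is small in
terms of $\eps$, the hypothesis on $\lambda$ and Lemma~\ref{lem:stab} give
$\E\,\D(t)\le\eps/8$. So $\D(t)\le\eps$ with probability at least $7/8$.

By admissibility, the mean number of indices with
$t_i\in[\frac58,\frac78]+\mathbb Z$ is $N/4$. Such an index therefore exists with
probability at least $1/4$. Both events occur together with positive probability,
and we fix a configuration for which they do.

By Lemma~\ref{lem:osc}, all the phases lie in $(m+\frac12,m+1)$ for a single
integer $m$. Since $t_1\ge0$ and $t_N\le1$, we have $m=0$. Thus all $t_i$ belong
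to $[0,1]$, and $|t_i-\tau|\le4\sqrt\eps$ for some $\tau\in[\frac58,\frac78]$ and
all $i$. Lemma~\ref{lem:exp}, with $\varphi\equiv\tau-\frac12$, gives for large
$N$
\begin{equation}\label{eq:high}
c(S_\tau)\ge\C(\rho)+\gamma_0\Lambda/10 .
\end{equation}

The $i$-th points of $X(t)$ and $S_\tau$ differ by
$\delta_i=\frac1N\int_\tau^{t_i}q'\big(\frac{i-1+r}N\big)\d r$. Hence
\[
|\delta_{i+k}-\delta_i|\le\frac CN\Big(|t_{i+k}-t_i|+\sqrt\eps\,\frac kN\Big).
\]
Also $\sum_i|t_{i+k}-t_i|\le k\sqrt{\D_k(t)}$, by the Cauchy--Schwarz inequality.
Since $h$ is convex,
\begin{align*}
c(S_\tau)-c(X(t))&\le C\sum_{i,k}(N/k)^{s+1}|\delta_{i+k}-\delta_i|\\
&\le C\Lambda\sum_kp_k\big(\sqrt{\D_k(t)}+\sqrt\eps\big)\le C\sqrt\eps\,\Lambda .
\end{align*}
Fix $\eps$ so that the last term is at most $\gamma_0\Lambda/20$. With
\eqref{eq:high} we obtain $\C_\infty(\lambda)\ge\C(\rho)+\gamma_0\Lambda/20$. This
is at least $(1+\theta/N)\,\C(\rho)$ if $\theta$ is small. The last assertion of
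the theorem follows, because $\C_\infty(\lambda)\ge\C(\lambda)$ for every plan.
\end{proof}

\section{The case of three dimensions}

In this section $h(t)=1/t$ and (R) holds. No optimal plan is known explicitly, so
we start from an arbitrary one, $\lambda$, and denote its support by $\Gamma$. We
first show that $c$ varies by $O(N^{4/3})$ on $\Gamma$. We then deform the
configurations at random, by about one interparticle distance. After this
deformation, much smaller displacements suffice to transfer cost from the
expensive configurations to the cheap ones without changing the marginal.

Put $\ell=N^{-1/3}$, $g(x)=1/|x|$ and $g_t=\min\{g,1/t\}$. For a measure $\nu$
write $U_\nu=g*\nu$ and $U^t_\nu=g_t*\nu$. By Newton's theorem, $U^t_\nu(z)$ is
the mean of $U_\nu$ on $\partial B(z,t)$. A finite set is identified with the sum
of the Dirac masses at its points.

We use two known results.
\begin{itemize}
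\item \cite[Theorems 2.4, 2.6 and 3.6]{BCD}. If $\rho$ is absolutely continuous,
then $\Gamma$ lies at positive distance from the sets $\{x_i=x_j\}$. Moreover
there is a Lipschitz function $u$ such that $\sum_iu(x_i)\le c(x_1,\dots,x_N)$
everywhere, with equality on $\Gamma$.
\item The Maria--Frostman maximum principle \cite[Chapter I]{La}. If $\nu$ is a
finite positive measure with compact support and $U_\nu\le M$ on $\supp\nu$, then
$U_\nu\le M$ on $\R^3$.
\end{itemize}

\subsection{Estimates on the support of an optimal plan}

The bounds of \cite{BCD} deteriorate with $N$. We need the following ones, which
hold at the natural scale.

\begin{prop}\label{prop:rigid}
There are $\delta,C>0$, independent of $N$, such that every $X\in\Gamma$
satisfies
\[
\min_{i\ne j}|x_i-x_j|\ge\delta\ell,\qquad
\sup_{\R^3}|U_X^\ell-NU_\rho|\le C/\ell .
\]
\end{prop}

Related estimates are known for Coulomb systems in a given regular external
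potential \cite{RoS,AS}. Comparing a particle with its other possible positions
is an argument of Lieb, presented in \cite{RoS}. Here the external potential is
$-u$, for which we have no uniform bound, and we use the marginal constraint
instead. We begin with a discrete maximum principle, proved by the compactness
method of \cite{LSST}.

\begin{lem}\label{lem:max}
For $\eps,R>0$ there is $C_{\eps,R}$ such that every nonempty finite set
$Z\subset\overline B(z,R)$ contains a point $x$ with
$U^1_Z(z)\le(1+\eps)U_{Z\setminus x}(x)+C_{\eps,R}$.
\end{lem}

\begin{proof}
Take $z=0$. If the lemma fails, there are sets $Z_n$ with
$A_n:=U^1_{Z_n}(0)\to\infty$ and $U_{Z_n\setminus x}(x)\le A_n/(1+\eps)$ for all
$x\in Z_n$. The measures $Z_n/A_n$ have mass at most $\max\{1,R\}$. Along a
subsequence they converge weakly to a measure $\nu$ with $U_\nu^1(0)=1$. Each
$x\in\supp\nu$ is a limit of points $x_n\in Z_n$, so for every $t>0$
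\[
U^t_\nu(x)=\lim_n U^t_{Z_n}(x_n)/A_n\le1/(1+\eps).
\]
Letting $t\to0$ and using the Maria--Frostman principle, we get
$U_\nu\le1/(1+\eps)$ everywhere. This contradicts $U^1_\nu(0)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
In this proof we dilate space by the factor $1/\ell$, and keep the letters
$\Gamma$, $\Sigma$, $u$ for the rescaled objects. The measure $N\rho$ becomes a
measure $\mu$ of mass $N$ with density at most $C$. Its support $\Sigma$ has
diameter $D$ comparable to $N^{1/3}$, and $\mu(B(z,t))\ge\theta_0t^3$ for
$z\in\Sigma$ and $t\le D$. Expectations refer to the optimal plan.

\smallskip
\emph{Step 1: normalized potentials.} Let $x\in X\in\Gamma$. Replacing $x$ by any
point $z$ in the inequality $\sum u\le c$ gives
\[
U_{X\setminus x}(z)-u(z)\ge U_{X\setminus x}(x)-u(x).
\]
Let $m_X$ be the maximum of the right-hand side over $x\in X$. It is a continuous
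function on the compact set $\Gamma$. For all $X,Y\in\Gamma$ and $y\in Y$ we
obtain
\[
U_{Y\setminus y}(y)-m_Y\le u(y)\le U_X(y)-m_X .
\]
Put $p_X=\E\,m-m_X$, and define
\begin{gather*}
P_X=U_X-U_\mu+p_X,\qquad P^t_X=U^t_X-U_\mu+p_X,\\
P^*_X(x)=U_{X\setminus x}(x)-U_\mu(x)+p_X\quad(x\in X).
\end{gather*}
Then $\E\,P_X(z)=0$ for every $z$, and
\begin{equation}\label{eq:key}
P^*_Y(y)\le P_X(y),\qquad P_Y^*(y)\le0 .
\end{equation}
The second inequality is the mean of the first one over $X$.

Since $X-\mu$ has total mass zero, both $P_X$ and $P_X^1$ tend to $p_X$ at
infinity and have mean $p_X$ on all large spheres. So the lower semicontinuous
function $P_X$ attains its infimum, and the continuous function $P^1_X$ attains
its supremum. The first is harmonic outside $\Sigma$. The second is subharmonic
outside $\bigcup_{x\in X}\overline B(x,1)$. By the strong maximum principle, $P_X$
has a minimum point in $\Sigma$, and $P^1_X$ has a maximum point within distance
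$1$ of $X$. Define the finite nonnegative numbers
\[
T=-\inf_{X\in\Gamma}\min P_X,\qquad S=\sup_{X\in\Gamma}\max\,(P_X^1)_+ .
\]
We shall bound each of them in terms of the other.

Since $(g-g_t)*\mu\le Ct^2$, for all $z$ and all $t>0$ we have
\begin{equation}\label{eq:mean}
-T\le\frac1{4\pi t^2}\int_{\partial B(z,t)}P_X\le P^t_X(z)+Ct^2 .
\end{equation}
For $x\in X$ we also have
\begin{equation}\label{eq:star}
P_X^*(x)-P^t_X(x)=\sum_{x'\in X\setminus x}\Big(\frac1{|x-x'|}-\frac1t\Big)_+-\frac1t .
\end{equation}
Take $t=2R$ and combine \eqref{eq:key}, \eqref{eq:mean} and \eqref{eq:star}. For
$x\in X$ and $R\ge1$ this gives
\begin{equation}\label{eq:local}
\sum_{x'\in X,\ 0<|x'-x|\le R}\frac1{|x-x'|}\le2T+CR^2 .
\end{equation}

\smallskip
\emph{Step 2: $S\le C\eps T+C_\eps$ for $\eps=1/J$, $J\ge4$ an integer.} Let $z$
be a maximum point of $P^1_X$ with $|z-x_0|\le1$ for some $x_0\in X$. Apply
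\eqref{eq:local} at $x_0$ with radius $2J^J$. By the pigeonhole principle there is
$R\in\{2J,2J^2,\dots,2J^J\}$ such that
\begin{equation}\label{eq:annulus}
\sum_{x'\in X,\ \eps R<|x'-x_0|\le R}\frac1{|x_0-x'|}\le2\eps T+C_\eps .
\end{equation}
Let $B=\overline B(x_0,R)$ and $Z=X\cap\overline B(x_0,\eps R)$. The function
\[
H=U_{X\setminus B}-U_{\mu|_{B^c}}+p_X
\]
is harmonic in the interior of $B$. Since $U_{\mu|_B}\le CR^2$, \eqref{eq:key}
implies
\begin{equation}\label{eq:Z}
U_{Z\setminus x}(x)+H(x)\le C_\eps\qquad(x\in Z).
\end{equation}
In particular $H(x_0)\le C_\eps$. On the other hand, \eqref{eq:mean} and
\eqref{eq:local} give
\[
H\ge P_X^R-\#(X\cap B)/R\ge-3T-C_\eps .
\]
By Harnack's inequality, the oscillation of $H$ on $\overline B(x_0,\eps R)$ is at
most $C\eps T+C_\eps$. This ball contains $z$, because $\eps R\ge2$.

Choose $x\in Z$ by Lemma~\ref{lem:max}. From \eqref{eq:Z} and the lower bound on
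$H$ we get $U_Z^1(z)\le-H(x)+3\eps T+C_\eps$. The points in \eqref{eq:annulus}
satisfy $|x'-z|\ge|x'-x_0|/2$. Therefore
\[
P^1_X(z)\le U^1_Z(z)+H(z)+4\eps T+C_\eps\le H(z)-H(x)+7\eps T+C_\eps
\le C\eps T+C_\eps .
\]

\smallskip
\emph{Step 3: $T\le C(S+1)$.} Put $A=S+1$. For every $z$,
\[
\E|P_Y(z)|=2\,\E\,(P_Y(z))_+\le2S+2(g-g_1)*\mu(z)\le CA .
\]
Fix $X\in\Gamma$ and $z_0\in\Sigma$ with $P_X(z_0)\le1-T$, and write
$B_t=\overline B(z_0,t)$. Let $R=\min\{L\sqrt A,D\}$, where $L\ge1$ is a constant
to be fixed. By Markov's inequality, with probability at least $\frac12$ the
configuration $Y$ satisfies
\begin{equation}\label{eq:good}
\int_{B_{3R}}|P_Y|\le CAR^3,
\end{equation}
with $C$ independent of $L$.

Such a $Y$ has at least $R^3/C$ points in $B_R$. If $R=D$, all its $N$ points are
there. Otherwise take $\zeta$ smooth with $\one_{B_{R/2}}\le\zeta\le\one_{B_R}$
and $|\Delta\zeta|\le C/R^2$. Then
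\[
\#(Y\cap B_R)\ge\int\zeta\d\mu-\frac1{4\pi}\int P_Y\Delta\zeta
\ge\frac{\theta_0R^3}8-\frac{CR^3}{L^2},
\]
and we fix $L$ so that this is at least $\theta_0R^3/16$.

Let $y\in Y\cap B_R$ and $t\in[R,2R]$. By \eqref{eq:star} and \eqref{eq:mean},
$P^*_Y(y)+CR^2$ is at least the mean of $P_Y$ on $\partial B(y,t)$. Averaging in
$t$ and using \eqref{eq:good}, we find $P_Y^*(y)\ge-C_1A$ for some constant $C_1$.
By \eqref{eq:key}, $y$ belongs to the set
\[
E=\{z\in B_R:\ P_X(z)\ge-C_1A\},
\]
which does not depend on $Y$. Hence $\mu(E)=\E\,\#(Y\cap E)\ge R^3/C$. Since
$\mu$ has bounded density, $|E|\ge|B_R|/C$.

The function $P_X+T$ is nonnegative. By \eqref{eq:mean} and $P_X^t\le P_X$, its
mean on $B_R$ is at most $1+CR^2\le CA$. On $E$ it is at least $T-C_1A$. This
proves that $T\le CA$.

\smallskip
\emph{Step 4: conclusion.} Steps 2 and 3, with $\eps$ small, give $S,T\le C$. The
separation follows from \eqref{eq:local} with $R=1$. By \eqref{eq:mean} we have
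$|P_X^1|\le C$ on $\R^3$, and the limit at infinity gives $|p_X|\le C$. So
$|U^1_X-U_\mu|\le C$. It remains to undo the dilation.
\end{proof}

Fix an open ball $B_0$ such that $f$ is smooth and positive near its closure.
Then $U_\rho$ is smooth there too. For $X\in\Gamma$ put $\Phi_X=U_X-NU_\rho$, so
that $-\Delta\Phi_X=4\pi(X-N\rho)$. We write $x_{ij}=x_i-x_j$.

\begin{cor}\label{cor:rigid}
Every $X\in\Gamma$ has the following properties.
\begin{enumerate}
\item[(a)] $\int_{B(z,t)}\Phi_X^2\le Ct^3\ell^{-2}$ for all $z$ and all $t\ge\ell$.
\item[(b)] $|c(X)-\C(\rho)|\le CN^{4/3}$.
\item[(c)] Every point of $\Sigma$ is within distance $C\ell$ of $X$.
\item[(d)] $\sum_{j\ne i}|x_{ij}|^{-2}\le CN$ for all $i$. If $x_i\in B_0$, then
\[
\sum_{j\ne i}\nabla g(x_{ij})=N\nabla U_\rho(x_i)+O(N\ell),\qquad
\sum_{j\ne i}D^2g(x_{ij})=O(N).
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) We have $|\Phi_X(z)|\le C/\ell+\sum_{|x_i-z|<\ell}g(z-x_i)$. By separation,
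the sum has at most $C$ terms, and a ball of radius $2t$ contains at most
$C(t/\ell)^3$ points.

(b) Proposition~\ref{prop:rigid} gives
$U_{X\setminus x_i}(x_i)=NU_\rho(x_i)+O(1/\ell)$. Sum over $i$ and use (a):
\[
2c(X)=N\int U_X\d\rho+O(N/\ell)=N^2\int U_\rho\d\rho+O(N/\ell).
\]
The mean value $2\,\C(\rho)$ satisfies the same estimate.

(c) Suppose that $z\in\Sigma$, $\ell\le t\le\diam\Sigma$ and
$X\cap B(z,t)=\emptyset$. Test the equation for $\Phi_X$ against a cutoff function
of this ball. By (R) and (a) we get $Nt^3\le Ct/\ell$, that is, $t\le C\ell$.

(d) The $k$-th nearest neighbour of $x_i$ is at distance at least
$k^{1/3}\ell/C$, which gives the first bound. On $B(x_i,\delta\ell/2)$ the
function $U_{X\setminus x_i}$ is harmonic and differs from $NU_\rho$ by
$O(1/\ell)$. Since $N\ell^2=1/\ell$, it also differs by $O(1/\ell)$ from the
affine Taylor polynomial of $NU_\rho$ at $x_i$. The interior estimates for
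harmonic functions give the other two bounds.
\end{proof}

\subsection{Deformations that preserve the marginal}

Integrating $f$ in the first variable gives smooth coordinates near
$\overline{B_0}$ in which $\rho$ is the Lebesgue measure. Below, cubes and
translations refer to these coordinates. Distances and the cost always refer to
the original ones.

Since $\Delta U_\rho=-4\pi f$, the function $U_\rho$ is not constant on $B_0$. So
there are two disjoint closed cubes $Q_1,Q_2\subset B_0$ and a vector $\mathbf e$
such that, in the new coordinates, the derivative of $U_\rho$ along $\mathbf e$
does not vanish on $Q_1\cup Q_2$. Take $\zeta_1,\zeta_2\in C_c^\infty(B_0)$ with
disjoint supports and with $\zeta_j=1$ near $Q_j$. For
$\alpha=(\alpha_1,\alpha_2)\in\R^3\times\R^3$, let $\Psi_\alpha$ be the time-one
flow of the field given in the new coordinates by
\[
y\mapsto\tfrac12\curl\big(\zeta_1(y)\,\alpha_1\times y+\zeta_2(y)\,\alpha_2\times y\big).
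\]
This field is divergence free and equals $\alpha_j$ near $Q_j$. Hence
$\Psi_\alpha$ preserves $\rho$, depends smoothly on $\alpha$, and is the identity
outside a fixed compact subset of $B_0$. For small $\alpha$, it maps
$Q_j-\alpha_j$ onto $Q_j$ by translation.

The next lemma is a commutator estimate of the type proved in \cite{RzS}. In our
situation Corollary~\ref{cor:rigid}(a) allows a short proof.

\begin{lem}\label{lem:comm}
For $X\in\Gamma$, the first and second derivatives of
$\alpha\mapsto c(\Psi_\alpha X)$ are bounded by $CN^{4/3}$ in a fixed
neighbourhood of $0$.
\end{lem}

\begin{proof}
Let $\nu=X-N\rho$ and $k_\alpha(x,y)=g(\Psi_\alpha x-\Psi_\alpha y)$. Since
$\Psi_\alpha$ preserves $\rho$,
\[
c(\Psi_\alpha X)=\frac12\iint_{x\ne y}k_\alpha\d\nu\d\nu
+N\int U_\rho\circ\Psi_\alpha\d\nu+\frac{N^2}2\int U_\rho\d\rho .
\]
Let $\partial$ be a derivative in $\alpha$ of order one or two. The function
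$\partial(U_\rho\circ\Psi_\alpha)$ is supported in $B_0$ and bounded in $C^2$. As
$\nu=-\Delta\Phi_X/4\pi$, the second term contributes at most
$CN\int_{B_0}|\Phi_X|\le CN/\ell$.

We can write $\Psi_\alpha x-\Psi_\alpha y=A(\alpha,x,y)(x-y)$, where the matrix
$A$ is smooth and close to the identity. So $k=\partial k_\alpha$ satisfies
$|\nabla^jk|\le C|x-y|^{-1-j}$ on bounded sets, for $0\le j\le4$. Take
$\chi\in C_c^\infty(B(0,\delta))$ equal to $1$ near $0$, and
$\zeta\in C_c^\infty(\R^3)$ equal to $1$ on $\Sigma$.

The kernel $k(x,y)\chi((x-y)/\ell)$ vanishes on pairs of distinct points of $X$.
Since $f$ is bounded, it contributes at most $CN\cdot N\ell^2$. On
$\Sigma\times\Sigma$, the rest of $k$ equals
\[
\tilde k(x,y)=k(x,y)\big(1-\chi((x-y)/\ell)\big)\zeta(x)\zeta(y).
\]
This is a smooth function with compact support that vanishes near the diagonal,
and $|\Delta_x\Delta_y\tilde k|\le C(\ell+|x-y|)^{-5}$. By Young's inequality,
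\[
\Big|\iint\tilde k\d\nu\d\nu\Big|
=\frac1{16\pi^2}\Big|\iint\Delta_x\Delta_y\tilde k\ \Phi_X(x)\Phi_X(y)\Big|
\le\frac C{\ell^2}\int_{\supp\zeta}\Phi_X^2\le\frac C{\ell^4}.
\]
All three contributions are $O(N^{4/3})$.
\end{proof}

By Corollary~\ref{cor:rigid}(c), there is a constant $K$ such that every cube of
side $K\ell$ near $Q_1\cup Q_2$ contains a point of every $X\in\Gamma$. Let $X$
have law $\lambda$, let $\alpha_1,\alpha_2$ be uniform on $[-K\ell,K\ell]^3$, and
let these three variables be independent. Define
\[
Y=(y_1,\dots,y_N)=\Psi_\alpha X .
\]
This is a localized form of the averaging over translations used for floating
crystals \cite{LLS2}. The configuration $Y$ is admissible. Since $\E\,\alpha=0$,
Lemma~\ref{lem:comm} and Corollary~\ref{cor:rigid}(b) give
\begin{equation}\label{eq:Y}
|c(Y)-\C(\rho)|\le CN^{4/3},\qquad \E\,c(Y)\le\C(\rho)+CN^{2/3}.
\end{equation}

We now let each particle take a much smaller step, forwards or backwards. Let
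$\psi_t=\Psi_{(t\mathbf e,t\mathbf e)}$, let $v$ be the field that generates this
flow, and put
\[
G=v\cdot\nabla U_\rho,\qquad F_i=v(y_i)\cdot\nabla_ic(Y).
\]
By construction $|G|\ge1/C$ on $Q_1\cup Q_2$. Let $\eta=M\ell^2$, where $M$ is a
constant to be fixed later. For $\sigma\in\{-1,1\}^N$ define
\[
Y^\sigma=\big(\psi_{\sigma_i\eta}(y_i)\big)_{i=1}^N .
\]

\begin{lem}\label{lem:taylor}
We have $|F_i-NG(y_i)|\le CN\ell$. If $N$ is large in terms of $M$, then for every
$\sigma$
\[
\Big|c(Y^\sigma)-c(Y)-\eta\sum_i\sigma_iF_i\Big|\le C_MN^{2/3}.
\]
\end{lem}

\begin{proof}
Put $\xi_i=\psi_{\sigma_i\eta}(y_i)-y_i=\sigma_i\eta\,v(y_i)+O(\eta^2)$. Both
$\xi_i$ and $v(y_i)$ vanish unless $x_i\in B_0$. We have
$|y_{ij}-x_{ij}|\le C\ell|x_{ij}|$. So Corollary~\ref{cor:rigid}(d) gives
$\nabla_ic(Y)=N\nabla U_\rho(y_i)+O(N\ell)$ whenever $x_i\in B_0$. This proves the
first assertion, and also that
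\[
\sum_i\nabla_ic(Y)\cdot\xi_i=\eta\sum_i\sigma_iF_i+O(N^2\eta^2).
\]
Note that $N^2\eta^2=M^2N^{2/3}$. It is therefore enough to show that, for every
$W=(w_i)_i$ on the segment from $Y$ to $Y^\sigma$, the quantity
\begin{equation}\label{eq:hess}
D^2c(W)[\xi,\xi]=\sum_i\xi_i\cdot\Big(\sum_{j\ne i}D^2g(w_{ij})\Big)\xi_i
-\sum_{i\ne j}\xi_i\cdot D^2g(w_{ij})\,\xi_j
\end{equation}
is bounded in absolute value by $C_MN\sum_i|\xi_i|^2$.

By separation, $|w_{ij}-x_{ij}|\le C\ell|x_{ij}|+C\eta\le C_M\ell|x_{ij}|$. For
$x_i\in B_0$, Corollary~\ref{cor:rigid}(d) yields
\[
\Big|\sum_{j\ne i}D^2g(w_{ij})\Big|\le CN+C_M\ell\sum_{j\ne i}|x_{ij}|^{-3}\le C_MN .
\]
This bounds the first sum in \eqref{eq:hess}.

For the second sum, observe that $|w_{ij}|\ge\delta\ell/2$. Let $\chi$ be a smooth
radial probability density supported in $B(0,\delta\ell/8)$, with
$\int\chi^2\le CN$. By Newton's theorem, $\tilde g=g*\chi*\chi$ coincides with $g$
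near $w_{ij}$ for $i\ne j$. Put $\Xi=\sum_i\xi_i\,\chi(\cdot-w_i)$. The Fourier
multiplier of convolution with $D^2g$ is bounded by $4\pi$, so
\[
\Big|\sum_{i,j}\xi_i\cdot D^2\tilde g(w_{ij})\,\xi_j\Big|\le4\pi\int|\Xi|^2
\le CN\sum_i|\xi_i|^2 .
\]
For the same reason $|D^2\tilde g(0)|\le CN$, so the terms with $i=j$ can be
removed.
\end{proof}

\subsection{Transferring cost between configurations}

The signs $\sigma_i$ will be biased, so as to lower the cost when $c(Y)$ is large
and to raise it when $c(Y)$ is small. To preserve the marginal, the biases must
cancel at each point of space. Let $L^\infty$ be the space of bounded random
variables depending on $(X,\alpha_1,\alpha_2)$.

\begin{df}
A family $b_1,\dots,b_N\in L^\infty$ is \emph{balanced} if
$\E\sum_ib_i\,\phi(y_i)=0$ for every bounded Borel function $\phi$.
\end{df}

The next lemma spreads any centred random variable over the particles in a
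balanced way. This is where we need two cubes with independent translations.

\begin{lem}\label{lem:spread}
There are linear maps $\T_1,\dots,\T_N:L^\infty\to L^\infty$, of norm at most
$C/N$, with the following properties. For every $r\in L^\infty$ the family
$(\T_ir)_i$ is balanced, $\T_ir=0$ unless $y_i\in Q_1\cup Q_2$, and
\[
\sum_i\T_ir=r-\E\,r .
\]
\end{lem}

\begin{proof}
The set $Y\cap Q_j$ is the translate of $X\cap(Q_j-\alpha_j)$ by $\alpha_j$. So it
depends only on $(X,\alpha_j)$. By the choice of $K$, it has $n_j\ge N/C$ points.
Given $X$, the mean of $\sum_i\delta_{y_i}$ on $Q_1$ has the following density
with respect to $\rho$:
\[
\pi_X(y)=(2K\ell)^{-3}\,\#\big(X\cap(y+[-K\ell,K\ell]^3)\big)\ge N/C .
\]

We first treat the part of $r$ that depends on $X$. Put
\[
r_0=\E[r\mid X]-\E\,r,\qquad
b_i^0=\frac{r_0\,\one_{Q_1}(y_i)}{\rho(Q_1)\,\pi_X(y_i)}.
\]
Then
\[
\E\Big[\sum_ib^0_i\phi(y_i)\Bigm|X\Big]=\frac{r_0}{\rho(Q_1)}\int_{Q_1}\phi\d\rho .
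\]
Since $\E\,r_0=0$, the family $b^0$ is balanced. Taking $\phi=1$, we see that
$r'=r-\E\,r-\sum_ib_i^0$ satisfies $\E[r'\mid X]=0$. Also
$\|r'\|_\infty\le C\|r\|_\infty$.

Next put $r_2=\E[r'\mid X,\alpha_1]$ and $r_1=r'-r_2$. Then
$\E[r_1\mid X,\alpha_1]=0$. By independence,
$\E[r_2\mid X,\alpha_2]=\E[r'\mid X]=0$. Since $Y\cap Q_j$ depends only on
$(X,\alpha_j)$, the two families
\[
b_i^j=\frac{r_j\,\one_{Q_j}(y_i)}{n_j},\qquad j=1,2,
\]
are balanced. We take $\T_ir=b_i^0+b_i^1+b_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:space}]
\emph{Step 1: the biases.} Below, quotients by $G(y_i)$ are set to zero when
$y_i\notin Q_1\cup Q_2$. Define an operator on $L^\infty$ by
\[
\mathcal Rr=\sum_i\frac{F_i-NG(y_i)}{NG(y_i)}\,\T_ir .
\]
By Lemmas~\ref{lem:taylor} and~\ref{lem:spread}, its norm is at most $C\ell$. For
large $N$ we can therefore solve
\[
r+\mathcal Rr=c(Y)-\C(\rho),
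\]
and $\|r\|_\infty\le CN^{4/3}$ by \eqref{eq:Y}. Put
\[
\beta_i=-\frac{\T_ir}{\eta NG(y_i)}.
\]
The family $\beta$ is balanced. Moreover
$|\beta_i|\le CN^{4/3}/(\eta N^2)=C/M$, with $C$ independent of $M$. We fix $M$ so
that $|\beta_i|\le1$. Since $\eta\sum_i\beta_iF_i=-(r-\E\,r+\mathcal Rr)$, we have
\begin{equation}\label{eq:const}
c(Y)+\eta\sum_i\beta_iF_i=\C(\rho)+\E\,r .
\end{equation}
The right-hand side is not random.

\smallskip
\emph{Step 2: the signs.} Given $(X,\alpha)$, we round $\beta$ to a vector
$\sigma\in\{-1,1\}^N$ by the randomized form of pipage rounding \cite{AgS}.
Suppose that at least two coordinates lie in $(-1,1)$, and consider the first two.
In the corresponding square $[-1,1]^2$, take a chord through the current point
along which $\sum_i\beta_iF_i$ is constant. Move to one of its two endpoints, with
the probabilities that preserve the mean. At least one more coordinate is then
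equal to $\pm1$. Repeat until at most one coordinate is left, and round that one
while preserving its mean. We obtain
\begin{equation}\label{eq:round}
\E[\sigma_i\mid X,\alpha]=\beta_i,\qquad
\Big|\sum_i(\sigma_i-\beta_i)F_i\Big|\le2\max_i|F_i|\le CN .
\end{equation}

Both $Y^\sigma$ and $Y^{-\sigma}$ are admissible. Indeed, for a bounded Borel
function $\phi$ put $\phi_\pm=\frac12(\phi\circ\psi_\eta\pm\phi\circ\psi_{-\eta})$.
Then
\[
\E\sum_i\phi\big(\psi_{\pm\sigma_i\eta}(y_i)\big)
=\E\sum_i\phi_+(y_i)\pm\E\sum_i\beta_i\,\phi_-(y_i)=N\int\phi\d\rho,
\]
because $Y$ is admissible, $\psi_{\pm\eta}$ preserve $\rho$, and $\beta$ is
balanced.

\smallskip
\emph{Step 3: the cost.} We have $\eta N=O(N^{1/3})$. So Lemma~\ref{lem:taylor},
\eqref{eq:const} and \eqref{eq:round} give, almost surely,
\begin{equation}\label{eq:final}
c(Y^\sigma)=\C(\rho)+\E\,r+O(N^{2/3}).
\end{equation}
To bound $\E\,r$ we use the opposite signs. By Lemma~\ref{lem:taylor},
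\[
c(Y^\sigma)+c(Y^{-\sigma})\le2c(Y)+CN^{2/3}.
\]
Since $Y^{-\sigma}$ is admissible, $\E\,c(Y^{-\sigma})\ge\C(\rho)$. Together with
\eqref{eq:Y}, this gives $\E\,c(Y^\sigma)\le\C(\rho)+CN^{2/3}$. Taking the mean in
\eqref{eq:final}, we find $\E\,r\le CN^{2/3}$. Using \eqref{eq:final} once more,
\[
\C_\infty(\rho)\le\esssup c(Y^\sigma)\le\C(\rho)+CN^{2/3}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AgS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of
constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}
8, 2004.

\bibitem{AS} S.~Armstrong and S.~Serfaty. Local laws and rigidity for Coulomb
gases at any temperature. \emph{Ann. Probab.} 49, 2021.

\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez and M.~Rajesh. A new $L^\infty$ estimate
in optimal mass transport. \emph{Proc. Amer. Math. Soc.} 135, 2007.

\bibitem{BCD} G.~Buttazzo, T.~Champion and L.~De Pascale. Continuity and estimates
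for multimarginal optimal transportation problems with singular costs.
\emph{Appl. Math. Optim.} 78, 2018. Numbering as in arXiv:1608.08780.

\bibitem{CDD} M.~Colombo, L.~De Pascale and S.~Di Marino. Multimarginal optimal
transport maps for one-dimensional repulsive costs. \emph{Canad. J. Math.} 67,
2015.

\bibitem{CDS} M.~Colombo, S.~Di Marino and F.~Stra. Continuity of multimarginal
optimal transport with repulsive cost. \emph{SIAM J. Math. Anal.} 51, 2019.

\bibitem{CP} C.~Cotar and M.~Petrache. Next-order asymptotic expansion for
$N$-marginal optimal transport with Coulomb and Riesz costs. \emph{Adv. Math.}
344, 2019.

\bibitem{DP} L.~De Pascale and I.~Pinheiro. Some reverse inequality in optimal
mass transportation. arXiv:2601.15218, 2026.

\bibitem{HS} C.~Hainzl and R.~Seiringer. General decomposition of radial functions
on $\R^n$ and applications to $N$-body quantum systems. \emph{Lett. Math. Phys.}
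61, 2002.

\bibitem{JR} H.~Jylh\"a and T.~Rajala. $L^\infty$ estimates in optimal mass
transportation. \emph{J. Funct. Anal.} 270, 2016.

\bibitem{La} N.~S. Landkof. \emph{Foundations of Modern Potential Theory}.
Springer, 1972.

\bibitem{LL} O.~Lazarev and E.~H. Lieb. A smooth, complex generalization of the
Hobby--Rice theorem. \emph{Indiana Univ. Math. J.} 62, 2013.

\bibitem{LLS} M.~Lewin, E.~H. Lieb and R.~Seiringer. Statistical mechanics of the
uniform electron gas. \emph{J. \'Ec. polytech. Math.} 5, 2018.

\bibitem{LLS2} M.~Lewin, E.~H. Lieb and R.~Seiringer. Floating Wigner crystal with
no boundary charge fluctuations. \emph{Phys. Rev. B} 100, 2019.

\bibitem{LSST} E.~H. Lieb, I.~M. Sigal, B.~Simon and W.~Thirring. Approximate
neutrality of large-$Z$ ions. \emph{Comm. Math. Phys.} 116, 1988.

\bibitem{RzS} M.~Rosenzweig and S.~Serfaty. Sharp commutator estimates of all
order for Coulomb and Riesz modulated energies. arXiv:2407.15650, 2024.

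\bibitem{RoS} N.~Rougerie and S.~Serfaty. Higher-dimensional Coulomb gases and
renormalized energy functionals. \emph{Comm. Pure Appl. Math.} 69, 2016.

\bibitem{Se} M.~Seidl. Strong-interaction limit of density-functional theory.
\emph{Phys. Rev. A} 60, 1999.

\bibitem{WW} B.~Wang and R.~Wang. Joint mixability. \emph{Math. Oper. Res.} 41,
2016.

\end{thebibliography}

\end{document}
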